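\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Limits of Submission Fees in Symmetric Persuasion Contests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents design tests of their own quality, see the results, and decide whether to pay a fee to submit them to a principal, who selects the best entry. Qualities are nonnegative and i.i.d., with an atomless prior whose support is a compact interval. For every fee and every number of agents, we find the exact worst-case ratio of the principal's equilibrium payoff to her full-information payoff. Without a fee, this ratio falls to $1/2$ as the contest grows. A fee of about $28.47\%$ of the prize secures $0.7153\ldots$ for every such prior, every number of agents, and every equilibrium. This constant cannot be improved: there are priors under which no combination of a flat fee, monotone rank-order prizes, and a qualifying standard exceeds it by more than an arbitrarily small amount in any symmetric equilibrium.
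\end{abstract}

\noindent\textbf{\textit{JEL Classifications:}} C72; D81; D82; D83

\section{Introduction}

Contestants often control the evidence on which they will be judged. A start-up that seeks funding decides what pilot to run. A laboratory that seeks a grant decides which preliminary experiment to perform. A supplier that seeks a contract decides how demanding a trial its prototype will face. Each wants only to come first, and so each prefers a frequent good result to a rare excellent one. The principal who must choose among them then has trouble telling the excellent from the good.

\citet{W} proposes an unexpected remedy. He shows that a fee for \textit{submitting} an entry, paid after the outcome is known, can raise the winner's expected performance in a risk-taking contest, even though the fee is pure waste. He also observes that the driftless contest is a competitive persuasion game with a binary state, and concludes that a small disclosure cost benefits the receiver in that game. This leaves open how large the benefit can be, and what survives when quality takes more than two values.

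The two-value case is special. If quality is $1$ with probability $x_0$ and $0$ otherwise, and there are $n$ agents, the fee $(1-x_0)^{n-1}$ makes it an equilibrium to learn the truth and submit only good news, because any inconclusive result then earns zero. With a uniform prior, by contrast, full disclosure is an equilibrium without a fee, and every positive fee hurts the principal in symmetric equilibrium. A fee therefore does not help prior by prior. What it provides is insurance, and we measure that insurance exactly.

We consider $n$ agents with i.i.d.\ nonnegative qualities, drawn from an atomless prior whose support is a compact interval. The prize is $1$, and fees are worth nothing to the principal. Let $c^*$ be the root in $(0,1)$ of
\[
1-c+2c\ln c=0, \qquad\text{and set}\qquad \rho=1-c^*.
\]
Numerically, $c^*=0.28466\ldots$ and $\rho=0.71533\ldots$. We have two main findings.

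First, the fee $c^*$ gives the principal at least the fraction $\rho$ of her full-information payoff in every equilibrium. She need not know the prior or the number of agents. Without a fee, the exact guarantee is $n/(2n-1)$. Both are cases of one formula, which is sharp for every fee and every $n$ (Theorem \ref{guarantee}).

Second, $\rho$ is as far as such instruments go. We construct priors under which a principal who knows the prior, and who may choose a flat fee, monotone rank-order prizes, and a qualifying standard, obtains essentially no more than $\rho$ in any symmetric equilibrium (Theorem \ref{ceiling}). Among these instruments the fee is indispensable: without it, the worst case in large contests is at most about $2/3$.

The constant comes from balancing two losses. In a large contest with fee $c$, nobody submits with probability close to $c$. This is the main loss when all agents are about equally good. At the other extreme, all of the value lies in rare, exceptional agents. Their good results are diluted by pooling, and a fee helps because it makes dilution expensive. That extreme is precisely the driftless contest of \citet{W}. We show that no prior is worse than the worse of these two extremes, and that a suitable superposition of them holds every fee to the same bound at once.

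\subsection{Related Work}

The closest papers are \citet{W}, from which we take the instrument, and \citet{BMSW}, from which we take the benchmark. The latter study competitive disclosure without fees. For identical priors and agents who care only about winning, they prove that the principal obtains at least $1/4$ of her full-information payoff. Using rare binary successes, they show that no guarantee above $n/(2n-1)$ is possible with one winner. For our class of priors, the case $c=0$ of Theorem \ref{guarantee} closes this gap, and the case $c=c^*$ shows that a fee overcomes their barrier. We borrow from them the rare-success example and the idea of bounding welfare through a deviation that pools high states. They also obtain a constant guarantee with heterogeneous agents and several winners, which we do not attempt.

The game without a fee is studied by \citet{BC}, \citet{HKB}, \citet{AK}, and \citet{DTWZ}. In particular, the convexity property in Proposition \ref{eq} is, for symmetric equilibria without a fee, due to \citet{HKB}. Our equilibrium analysis uses the price functions of \citet{DM}, and our existence argument is of the kind developed by \citet{R}.

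Risk-taking contests with stopped diffusions are introduced by \citet{SS}, and \citet{FN} study their static counterpart. \citet{NZ} show that, among prize schedules, winner-take-all maximizes the best performance; Theorem \ref{ceiling} contains a worst-case analog. Finally, \citet{WZ} find that a receiver who faces one sender can gain from a certification cost, and \citet{GM} find that taxing entry can raise the best quality in an effort contest.

\section{The Main Analysis}\label{main}

There are $n\ge 2$ agents. Their qualities $\theta_i$ are independent draws from a cdf $F$. Throughout, a \textit{prior} is a continuous cdf whose support is a compact interval $[\ell,h]\subset[0,\infty)$.

Each agent privately runs an experiment of her choice on her own quality and observes the posterior mean $X_i$, which we call her \textit{value}. She then either submits this verifiable value ($e_i=1$), paying $c\in[0,1)$, or withholds it ($e_i=0$). Formally, a strategy is a joint law of $(\theta_i,X_i,e_i)$ with
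\[
\theta_i\sim F \qquad\text{and}\qquad \E[\theta_i\mid X_i,e_i]=X_i.
\]
Mixtures of strategies are again strategies. The highest submitted value wins a prize of $1$, with ties broken uniformly. Agents who withhold are ineligible, an assumption we relax at the end of Section \ref{cs}. Equilibrium means Nash equilibrium, symmetric or not.

The principal receives the winner's quality, or $0$ if there is no entry. Her expected payoff and her full-information payoff are
\[
W=\E\Big[\max_i e_iX_i\Big] \qquad\text{and}\qquad W^*=\E\Big[\max_i\theta_i\Big].
\]

For a cdf $G$ on $[\ell,h]$, write $\Phi_G(x)=\int_\ell^xG(z)\,dz$. As is standard, the attainable laws of $X_i$ form the set $\mathcal M(F)$ of mean-preserving contractions of $F$: those $G$ with $\Phi_G\le\Phi_F$ and $\Phi_G(h)=\Phi_F(h)$.

The following description of equilibrium is all that we need.

\begin{proposition}\label{eq}
For every prior and every $c\in[0,1)$, a symmetric equilibrium exists. Let $t\in[\ell,h)$ solve $F(t)^{n-1}=c$. In any equilibrium, let $G$ be the cdf of $X_1$ and let $\bar x=\max\supp G$. Then:
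\begin{enumerate}
\item The cdf of every $X_i$ agrees with $G$ on $[t,h]$. Moreover, $G(t)=F(t)$ and $\E(X_i-t)_+=\E(\theta_i-t)_+$.
\item On $[t,\bar x]$, the function $G^{n-1}$ is continuous, strictly increasing, and convex. It is affine on every subinterval on which $\Phi_G<\Phi_F$.
\item Every agent almost surely submits values above $t$. At most one agent submits values weakly below $t$ with positive probability.
\end{enumerate}
\end{proposition}

In particular, in a symmetric equilibrium each agent withholds with probability $c^{1/(n-1)}$.

\section{Comparative Statics}\label{cs}

We now determine how the principal's worst case varies with the fee. Proofs are in Appendix \ref{app}. Define
\[
A_n(c)=1-c^{n/(n-1)},\qquad
B_n(c)=\frac{1}{\lambda(c)}\int_0^1q^{n-1}\big(q^{n-1}-c\big)_+\,dq,
\]
where $\lambda(c)=\int_0^1(q^{n-1}-c)_+\,dq$. The first is the probability that a symmetric equilibrium produces an entry. The second comes from the driftless contest of \citet{W}: there, an agent who starts at $x_0$ has equilibrium quantile function $x_0(q^{n-1}-c)_+/\lambda(c)$, so the expected maximum is $nx_0B_n(c)$.

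\begin{lemma}\label{shape}
On $[0,1)$, $A_n$ is concave and strictly decreasing, and $B_n$ is concave and strictly increasing. They cross at a unique point $c_n\in(0,1)$. As $n\to\infty$,
\[
A_n(c)\downarrow 1-c,\qquad
B_n(c)\downarrow\frac{(1-c)^2}{2(1-c+c\ln c)},\qquad
\rho_n:=A_n(c_n)\downarrow\rho.
\]
\end{lemma}

These two curves determine the worst case over all priors.

\begin{theorem}\label{guarantee}
For every $n\ge2$, every $c\in[0,1)$, every prior, and every equilibrium,
\[
W\ \ge\ \min\{A_n(c),B_n(c)\}\;W^*.
\]
For each $n$ and $c$, the constant is the largest possible, even for symmetric equilibria.
\end{theorem}

The key step is a deviation to a pass--fail test, under which an agent of quality $\theta$ passes with probability $(F(\theta)^{n-1}-c)_+/(1-c)$. If passing ensured victory, this test would earn exactly the equilibrium payoff. The mean quality of those who pass therefore cannot exceed $\bar x$, which limits how much exceptional quality the equilibrium can conceal.

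At $c=c^*$, the limits of $A_n$ and $B_n$ both equal $\rho$. Also, $B_n(0)=n/(2n-1)$. Hence:

\begin{corollary}\label{cor}
Without a fee, the exact guarantee is $n/(2n-1)$. The fee $c_n$ uniquely maximizes the guarantee and attains $\rho_n$. The fee $c^*$ gives $W\ge\rho W^*$ for every $n$, every prior, and every equilibrium.
\end{corollary}

For example, $A_2(c)=1-c^2$ and $B_2(c)=(2+c)/3$. With two agents, the fee $c_2=(\sqrt{13}-1)/6$ raises the guarantee from $2/3$ to $\rho_2=(11+\sqrt{13})/18\approx0.811$.

So far the fee has been chosen without knowledge of the prior. One might expect such knowledge to be valuable, since the two extreme priors call for opposite fees. One might also hope to gain from other instruments. Say that a \textit{rank contest} consists of
\begin{itemize}
\item a flat fee $c\ge0$;
\item prizes $R_1\ge\dots\ge R_n\ge0$ with $R_1>R_n$, where $R_k$ goes to the $k$th highest submitted value, if there is one, and ties are broken uniformly; and
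\item a qualifying standard $\underline x$, below which values cannot be submitted.
\end{itemize}
The principal's payoff remains $W=\E[\max_ie_iX_i]$.

\begin{theorem}\label{ceiling}
Fix $n\ge2$ and $\varepsilon>0$.
\begin{enumerate}
\item There is a prior under which $W\le(\rho_n+\varepsilon)W^*$ in every symmetric equilibrium of every rank contest.
\item There is a prior under which $W\le\big(\frac23+\frac1{n-1}+\varepsilon\big)W^*$ in every symmetric equilibrium of every rank contest with no fee.
\end{enumerate}
\end{theorem}

Both priors have quantile functions of the form
\begin{equation}\label{hard}
F^{-1}(q)=\alpha+(1-\alpha)\frac{m+1}{n}\,q^m,
\end{equation}
with $\alpha\in[0,1)$ and $m$ large. Every agent is adequate, and a very few are exceptional. Because one prior serves for all contests, publicly randomizing over contests does not help. By part 2, when $n\ge22$ the single fee $c^*$ has a strictly better worst case than prizes and a standard tailored to the prior.

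Two further possibilities remain. The principal might be able to select an asymmetric equilibrium in which one agent always submits. Alternatively, as in the persuasion game of \citet{W}, she might keep non-submitters eligible. In this \textit{eligible variant}, experiments are unobserved, and an agent who withholds is ranked at a belief $\mu$, which equals $\E[\theta_i\mid e_i=0]$ whenever withholding occurs in equilibrium. Both possibilities protect the principal against an empty field. Neither raises the constant $\rho$.

\begin{proposition}\label{robust}
\leavevmode
\begin{enumerate}
\item Let $c\in(0,1)$. The symmetric equilibria of the eligible variant with fee $\frac{n-1}{n}c$ are those of the baseline contest with fee $c$. The principal's payoff in the variant lies between $W$ and $W+\E\theta_1$. In particular, the fee $\frac{n-1}{n}c^*$ guarantees $\rho W^*$ in these equilibria.
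\item For every $\varepsilon>0$ and all sufficiently large $n$, there is a prior such that
\[
W+\E\theta_1\le(\rho+\varepsilon)W^*
\]
in every equilibrium of the baseline contest, for every $c\in[0,1)$.
\end{enumerate}
\end{proposition}

The conversion between the two fees is the one found by \citet{W} for diffusions. We close the section by noting that the agents must share a prior.

\begin{remark}\label{hetero}
Let $n=2$. Suppose that $\theta_1$ has quantile function $(m+1)q^m$, and hence mean $1$, while $\theta_2$ is uniform on $[1-2\varepsilon,1-\varepsilon]$. For any fee $c<1$, agent 1 secures $1-c$ by submitting an uninformative result. Her payoff is at most $1-c$ times her probability of winning, so she wins surely in every equilibrium, and $W=1$. On the other hand,
\[
W^*\ge 1+\E(1-2\varepsilon-\theta_1)_+\longrightarrow 2-2\varepsilon\qquad\text{as }m\to\infty.
\]
With heterogeneous priors, then, no fee guarantees more than $1/2$.
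\end{remark}

\section{Discussion}

Among identical agents who design their own evidence, a submission fee raises the principal's worst-case share of the full-information payoff from $1/2$ to $0.7153\ldots$. Knowledge of the prior, additional monotone prizes, and a qualifying standard add nothing to this guarantee. The restriction to these instruments matters. A principal who knows $F$ and can charge $F(x)^{n-1}$ for submitting the value $x$ can support full disclosure, since every strategy then earns zero against fully disclosing rivals. We leave open the best guarantee when flat fees may differ across agents, and the best common fee when priors differ.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proposition \ref{eq} Proof}

We first dispose of ties and establish existence. We then attach a price function to each agent and use these functions to compare agents in pairs.

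\begin{lemma}\label{ties}
Fix the rivals' strategies. For every strategy and every $\varepsilon>0$, there is another strategy whose payoff when all ties are lost is at least the payoff of the first when all ties are won, less $\varepsilon$.
\end{lemma}

\begin{proof}
Tie-breaking matters only at the countably many values that the agent submits with positive probability. Conditional on submitting such a value $x$, her quality has an atomless law, because $F$ is continuous. Refine the experiment so that the lowest $\varepsilon$-fraction of this law is identified and withheld. The remainder has mean strictly above $x$, so it beats everything that $x$ beats or ties. Doing this at every such $x$ costs at most $\varepsilon$ in total.
\end{proof}

\paragraph{Existence.} We use the inequality of \citet{Fan}. Let $\Sigma$ be a nonempty compact convex subset of a Hausdorff topological vector space. If $f(\sigma',\sigma)$ is quasiconcave in $\sigma'$, lower semicontinuous in $\sigma$, and satisfies $f(\sigma,\sigma)\le0$ on $\Sigma$, then some $\sigma$ has $f(\sigma',\sigma)\le0$ for all $\sigma'$.

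The strategy set is convex and weakly compact, since it is defined by the marginal of $\theta$ and the conditions $\E[(\theta-X)\phi(X,e)]=0$ for continuous $\phi$. When all agents use $\sigma$, each earns
\[
U(\sigma)=\frac{1-q^n}{n}-c(1-q),\qquad q=\sigma(e=0),
\]
which is continuous in $\sigma$. Let $U^-(\sigma',\sigma)$ be the payoff from $\sigma'$ when the rivals use $\sigma$ and ties are lost. It is affine in $\sigma'$. It is lower semicontinuous in $\sigma$ by the portmanteau theorem and Fatou's lemma, because a submitted $x$ wins with probability $\sigma(e=0\text{ or }X<x)^{n-1}$. Fan's inequality for $f=U^--U$ yields a $\sigma$ with $U^-(\cdot,\sigma)\le U(\sigma)$. By Lemma \ref{ties}, it is a symmetric equilibrium.

\paragraph{Prices.} Fix any equilibrium. Let $G_i$ be the cdf of $X_i$, and write
\[
\Phi_i=\Phi_{G_i},\qquad Q_i(x)=\Prob(e_i=0\text{ or }X_i\le x),\qquad H_i=\prod_{j\ne i}Q_j,\qquad u_i=\max\{c,H_i\}.
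\]
Agent $i$'s payoff is at most $\int u_i\,dG_i-c$. By Lemma \ref{ties}, it is at least $\int u_i\,dG-c$ for each $G\in\mathcal M(F)$. Thus $G_i$ maximizes $\int u_i\,dG$. Moreover, almost surely on $\{H_i(X_i)>c\}$, she submits and her actual probability of winning is $H_i(X_i)$.

Since $F$ is continuous, no $G_i$ has an atom at $h$. Comparing one-sided derivatives at a zero of the nonnegative function $\Phi_F-\Phi_i$ also gives
\begin{equation}\label{contact}
\Phi_i(x)=\Phi_F(x)\quad\Longrightarrow\quad G_i(x)=F(x).
\end{equation}

\begin{lemma}\label{price}
There is a continuous, convex, nondecreasing function $V_i\ge u_i$ on $[\ell,h]$ that equals $u_i$ on $\supp G_i$ and is affine on every interval on which $\Phi_i<\Phi_F$.
\end{lemma}

\begin{proof}
We use strong duality in the following form (\citealp{DKo}; \citealp[Section 4]{DK}). If $u$ is Lipschitz on $[\ell,h]$, there is a continuous convex $V\ge u$ with $\int V\,dF=\max_{G\in\mathcal M(F)}\int u\,dG$.

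The function $u_i$ is nondecreasing and right-continuous, hence upper semicontinuous. The Lipschitz functions $u^m(x)=\max_z\{u_i(z)-m|z-x|\}\le1$ therefore decrease to $u_i$. The associated maxima decrease to $\int u_i\,dG_i$. Indeed, if $G$ is a weak limit point of maximizers, the limit of the maxima is at most $\int u^k\,dG$ for every $k$, and so at most $\int u_i\,dG$.

Let $V^m$ be the dual function for $u^m$, and replace it by $x\mapsto\min_{z\ge x}V^m(z)$. The new function is convex, nondecreasing, and at least $u_i$, and its integral is no larger. In particular, $V^m(x)\le1/(1-F(x))$. A subsequence converges pointwise on $[\ell,h)$ to a convex nondecreasing $V_i\ge u_i$, which is continuous there. By Fatou's lemma and Jensen's inequality,
\[
\int V_i\,dF\le\int u_i\,dG_i\le\int V_i\,dG_i\le\int V_i\,dF.
\]
Hence $V_i=u_i$ holds $G_i$-almost everywhere, and $\int(\Phi_F-\Phi_i)\,dV_i'=0$. The latter equality gives the claim about affine pieces.

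Set $V_i(h)=V_i(h-)$. If $h\in\supp G_i$, this is at most $1$. Otherwise $\Phi_i<\Phi_F$ just below $h$, so $V_i$ is affine there and the limit is again finite. As $u_i$ is continuous at $h$, we have $V_i(h)\ge u_i(h)$. Finally, $\{V_i=u_i\}$ is closed by upper semicontinuity, so it contains $\supp G_i$.
\end{proof}

Define $t_i=\max(\{\ell\}\cup\{x:V_i(x)=c\})$. Since $V_i(h)\ge1$, we have $t_i<h$. Agent $i$ almost surely submits values above $t_i$. If $t_i>\ell$, then $V_i$ is not affine on any neighborhood of $t_i$. Consequently, whether or not $t_i>\ell$,
\begin{equation}\label{thr}
\Phi_i(t_i)=\Phi_F(t_i),\qquad G_i(t_i)=F(t_i),\qquad Q_i=G_i\ \text{ on }[t_i,h].
\end{equation}

\begin{lemma}\label{pair}
If $t_i\le t_j$, then $\Phi_i=\Phi_j$ and $G_i=G_j$ on $[t_j,h]$.
\end{lemma}

\begin{proof}
Put $\tau=t_j$. On $[\tau,h]$, define
\[
y=\Phi_j-\Phi_i,\qquad D=G_j-G_i,\qquad S=V_i-V_j,\qquad K=\prod_{k\ne i,j}Q_k.
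\]
Then $D$ is the right derivative of $y$, $K$ is nondecreasing, $H_i=KG_j$, and $H_j=KG_i$. We record three facts.
\begin{itemize}
\item[(a)] $S$ is concave on intervals where $y>0$ and convex on intervals where $y<0$.
\item[(b)] Let $\tau\le x<x'\le h$. If $D(x')>D(x)$, then $D(x')\le S(\xi)/K(\xi)$ for some $\xi\in(x,x']$ with $K(\xi)>0$. If $D(x')<D(x)$, then $D(x')\ge S(\xi)/K(\xi)$ for some such $\xi$.
\item[(c)] $y(h)=D(h)=0$. Either $y(\tau)=D(\tau)=0$, or else $y(\tau)>0$, $S(\tau)>0$, and $D(\tau)\ge0$.
\end{itemize}

For (a), $y>0$ implies $\Phi_i<\Phi_F$, so that $V_i$ is affine. The other case is symmetric.

For (b), suppose $D(x')>D(x)$, and let $\xi$ be the largest point of $\supp G_j$ in $(x,x']$. Then $D(x')\le D(\xi)$. Also, $c<V_j(\xi)=K(\xi)G_i(\xi)$ and $V_i(\xi)\ge K(\xi)G_j(\xi)$. Thus $K(\xi)>0$ and $S(\xi)\ge K(\xi)D(\xi)$. The other case is symmetric.

For (c), \eqref{thr} gives $y(\tau)\ge0$. If $y(\tau)=0$, apply \eqref{contact}. Otherwise $t_i<\tau$, so $V_j(\tau)=c<V_i(\tau)$. If $D(\tau)<0$, then $G_i(\tau)>F(\tau)\ge G_i(t_i)$, and there is a $\xi\in(t_i,\tau]\cap\supp G_i$. This gives the contradiction
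\[
c<V_i(\xi)=H_i(\xi)\le H_i(\tau)\le H_j(\tau)\le V_j(\tau)=c.
\]

Call a maximal open interval $(a,b)\subset(\tau,h)$ on which $y\ne0$ an \textit{excursion}. We must show that there is none. Facts (a) and (b) are invariant under changing the signs of $y$, $D$, and $S$ together. When discussing an excursion, we therefore normalize $y$ to be positive on it. Then $D(a)\ge0$, while $D<0$ at points arbitrarily close to $b$ from the left, because $y(b)=0$. By (b),
\begin{equation}\label{neg}
\text{there is a }\xi\in(a,b)\text{ with }K(\xi)>0\text{ and }S(\xi)<0.
\end{equation}

\textit{Case 1: some excursion has $S(b)<0$.} Choose $x<b$ with $D(x)<0$ and $S<0$ on $[x,b]$. By (b), $D(b)<0$. Thus $b<h$, and an excursion of the opposite sign starts at $b$. After normalization, it starts with $D>0$ and $S>0$. By \eqref{neg} and concavity, it ends with $S<0$, so the argument repeats.

We obtain adjacent excursions $(b_{m-1},b_m)$, $m\ge1$, of alternating signs, with $b_0=b$ and $K(b_0)>0$. On each, $D$ and $S$ start with the sign of $y$ and end with the opposite sign. By (a), $S$ has a unique zero $z_m\in(b_{m-1},b_m)$, and $\nu_m:=|S'(z_m+)|>0$. We claim that
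\begin{equation}\label{grow}
K(z_{m+1})\,\nu_{m+1}\,|y(z_{m+1})|\ \ge\ K(z_m)\,\nu_m\,|y(z_m)|\ >\ 0.
\end{equation}

Normalize $y$ to be positive on $(b_m,b_{m+1})$. By (b), $D(z_m)\le0$, and $D>0$ on $[b_m,z_{m+1})$. For $0<s<S(b_m)$, let $x_s\in(z_m,b_m)$ and $x_s'\in(b_m,z_{m+1})$ be the unique points at which $S=s$. We have $S\le s$ on $[z_m,x_s]$ and $S\ge s$ on $[x_s,x_s']$. Two more applications of (b) give
\[
D(x_s)_+\le\frac{s}{K(z_m)},\qquad D(x_s')\ge\min\Big\{D(x_s),\frac{s}{K(z_{m+1})}\Big\}.
\]
Since $D(x_s')>0$, it follows that $K(z_{m+1})D(x_s')\ge K(z_m)D(x_s)_+$. By (a), $S'\ge\nu_m$ on $(z_m,b_m)$ and $S'\ge-\nu_{m+1}$ on $(b_m,z_{m+1})$. Changing variables,
\[
\nu_m|y(z_m)|=\nu_m\int_{z_m}^{b_m}D\,dx\le\int_0^{S(b_m)}D(x_s)_+\,ds
\]
and
\[
\nu_{m+1}|y(z_{m+1})|=\nu_{m+1}\int_{b_m}^{z_{m+1}}D\,dx\ge\int_0^{S(b_m)}D(x_s')\,ds.
\]
This proves \eqref{grow}.

Now let $x^*=\lim b_m$. We have $|y(z_m)|\le x^*-z_m$ and $\nu_m\le V_i'(z_m+)+V_j'(z_m+)$. By convexity and continuity,
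\[
\nu_m|y(z_m)|\le\sum_{k\in\{i,j\}}\big(V_k(x^*)-V_k(z_m)\big)\longrightarrow0.
\]
As $K\le1$, this contradicts \eqref{grow}.

\textit{Case 2: there is an excursion, and every excursion has $S(b)\ge0$.} Take one. By \eqref{neg} and concavity, $S<0$ on $[a,\xi]$. Then (c) gives $y(a)=0$, so $D$ is positive somewhere in $(a,\xi]$. By (b), $D(a)>0$, and so $a>\tau$ by (c). Since $S<0$ near $a$, (b) also gives $D\ge D(a)$ just to the left of $a$. Hence $a$ is the right endpoint of an excursion of the opposite sign.

Repeating the argument gives $a=a_0>a_1>\cdots$, where each $(a_{m+1},a_m)$ is an excursion. Write one of them as $(a,b)$ and normalize it. Then
\[
S(a)<0<D(a)\qquad\text{and}\qquad D(b)<0<S(b).
\]
Let $z$ be the unique zero of $S$ in $(a,b)$. By (b), $D\le D(a)$ on $[a,z]$ and $D\le D(b)$ on $[z,b]$. Together with the concavity of $S$, this yields
\[
D(a)(z-a)\ge y(z)\ge|D(b)|(b-z),\qquad \frac{|S(a)|}{z-a}\ge\frac{S(b)}{b-z}.
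\]
Multiplying, we find that $|D(a_m)S(a_m)|$ is positive and nondecreasing in $m$. But $a_m$ converges, $S$ is continuous, and $S(a_m)$ alternates in sign, so $S(a_m)\to0$. As $|D|\le1$, this is a contradiction.
\end{proof}

\begin{proof}[Completion of the proof of Proposition \ref{eq}]
Let $\tau=t_j=\max_kt_k$. By Lemma \ref{pair} and \eqref{thr}, every $G_k$ and $Q_k$ equals $G$ on $[\tau,h]$, with $G(\tau)=F(\tau)<1$ and $\Phi_k(\tau)=\Phi_F(\tau)$. There is no atom above $\tau$, since at such an atom the actual probability of winning would be less than $H_k$.

We have $F(\tau)^{n-1}\le c$. This is trivial if $\tau=\ell$, and otherwise follows from $H_j(\tau)\le V_j(\tau)=c$. Let $x=\inf(\supp G\cap(\tau,h])$. Then $G(x)=F(\tau)$, so $V_k(x)=u_k(x)=c$ for every $k$. Hence $t_k=x=\tau$ for every $k$. At support points decreasing to $\tau$ we have $G^{n-1}=V_k>c$, so $F(\tau)^{n-1}\ge c$. Thus $\tau=t$. Part 1 follows, because $\Phi_k(t)=\Phi_F(t)$ is equivalent to $\E(X_k-t)_+=\E(\theta_k-t)_+$.

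The convex function $V_1$ equals $c$ at $t$ and exceeds $c$ thereafter, so it is strictly increasing on $[t,h]$. It agrees with the continuous function $G^{n-1}$ on $\supp G\cap[t,h]$. That set therefore has no gaps, and $G^{n-1}=V_1$ on $[t,\bar x]$. This proves part 2.

Values above $t$ are submitted by \eqref{thr}. If $c=0$, values weakly below $t$ have probability zero. If $c>0$, such a value can win only if all rivals' values are at most $t$, an event of probability $c$. An agent who submits it breaks even only if she wins almost surely on that event. Two agents cannot both do so, which proves part 3.
\end{proof}

\subsection{Lemma \ref{shape} Proof}

\begin{proof}
The claims about the shape and the limit of $A_n$ are immediate. Let $\beta=(n-2)/(n-1)$. Substituting $p=q^{n-1}$ shows that $B_n(c)$ is the mean of the density on $[0,1]$ proportional to $(p-c)_+p^{-\beta}$. This density strictly rises in the likelihood-ratio order with $c$ and falls with $\beta$. That gives both monotonicity claims, and setting $\beta=1$ gives the limit.

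Since $B_n(0)<1=A_n(0)$ and $A_n(1-)=0$, the curves cross exactly once. Thus $\rho_n=\max_c\min\{A_n(c),B_n(c)\}$, which decreases in $n$. It lies between $A_n(c^*)$ and $B_n(c^*)$, both of which tend to $\rho$.

It remains to prove that $B_n$ is concave. On $(0,1)$, define
\[
L_{-1}(c)=c^{-\beta},\qquad L_j(c)=\int_c^1L_{j-1}(p)\,dp,\qquad r_j=\frac{L_j}{L_{j-1}}\qquad(j\ge0).
\]
Then $L_j(c)=\frac1{j!}\int_c^1(p-c)^jp^{-\beta}\,dp$, so $B_n(c)=c+2r_2(c)$. As $L_{j-1}$ is nonincreasing, $0<r_j(c)\le1-c$.

The function $r_0(c)=(c^\beta-c)/(1-\beta)$ is concave. Suppose that $r_j$ is concave, and put $\gamma=r_{j+1}/r_j$. Differentiation gives
\[
r_{j+1}'=\gamma-1,\qquad r_j\gamma'=\gamma(1-r_j')-1.
\]
Suppose the last expression equals $\delta>0$ at some $c_0$. Then $1-r_j'$ is positive and nondecreasing on $[c_0,1)$, and $\gamma$ increases as long as the expression is positive. The expression therefore stays at least $\delta$ on $[c_0,1)$. Hence $\gamma'\ge\delta/(1-c)$, so $\gamma\to\infty$ and $r_{j+1}$ is eventually increasing. This contradicts $0<r_{j+1}\le1-c$. We conclude that $r_{j+1}''=\gamma'\le0$. By induction $r_2$ is concave, and so is $B_n$.
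\end{proof}

\subsection{Theorem \ref{guarantee} Proof}

From here on, $p$ abbreviates $q^{n-1}$.

\begin{proof}
Fix an equilibrium, with $t$, $G$, and $\bar x$ as in Proposition \ref{eq}. Integrals in this proof are with respect to $q$, over $[F(t),1]$. On this interval, put
\[
f(q)=F^{-1}(q)-t,\qquad g(q)=G^{-1}(q)-t,\qquad d=\bar x-t,
\]
where $G$ is inverted on $[t,\bar x]$. All values above $t$ are submitted, so
\begin{equation}\label{split}
W\ge tA_n(c)+n\int gp,\qquad\text{while}\qquad W^*\le t+n\int fp.
\end{equation}
Parts 1 and 2 of Proposition \ref{eq} give, respectively,
\begin{equation}\label{chord}
\int f=\int g\qquad\text{and}\qquad g\ge d\,\frac{p-c}{1-c}.
\end{equation}

Values weakly below $t$ earn zero, so each agent's equilibrium payoff is $\int(p-c)=\lambda(c)$. Consider the test that quality $\theta$ passes with probability $(F(\theta)^{n-1}-c)_+/(1-c)$. It is passed with probability $\lambda(c)/(1-c)<1$, and the posterior mean after a pass is $t+\int f(p-c)/\lambda(c)$. If this exceeded $\bar x$, the same would be true for a slightly more lenient test. An agent who used that test and submitted only passes would win with every submission, and would earn strictly more than $\lambda(c)$. Therefore
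\begin{equation}\label{test}
\int f\,(p-c)\le d\int(p-c).
\end{equation}

Combining \eqref{chord} and \eqref{test},
\begin{align*}
\int(f-g)p=\int(f-g)(p-c)&\le\int(d-g)(p-c)\\
&\le\frac{d}{1-c}\int(1-p)(p-c)=\frac{d\,\lambda(c)}{1-c}\big(1-B_n(c)\big).
\end{align*}
By \eqref{chord} again,
\[
\int gp\ge\frac{d}{1-c}\int p\,(p-c)=\frac{d\,\lambda(c)}{1-c}B_n(c).
\]
Hence $B_n(c)\int(f-g)p\le(1-B_n(c))\int gp$, which is to say $\int gp\ge B_n(c)\int fp$. Since $t\ge0$, the bound follows from \eqref{split}.

For sharpness, we use inequality \eqref{two} below, whose proof does not rely on this theorem. A symmetric equilibrium exists and has $p_0=c$ in the notation there. Under the prior \eqref{hard}, as $m\to\infty$, it thus satisfies
\[
\limsup\frac{W}{W^*}\le\alpha A_n(c)+(1-\alpha)B_n(c).
\]
Take $\alpha=0$, or let $\alpha\uparrow1$.
\end{proof}

\subsection{Theorem \ref{ceiling} Proof}

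\begin{proof}
We begin with an inequality. Let $q_0\in[0,1)$ and $p_0=q_0^{n-1}$, and let $\phi\ge0$ on $(q_0,1)$ be concave as a function of $p$. Then $\phi/(p-p_0)$ is nonincreasing. Chebyshev's integral inequality with the weight $p-p_0$ gives
\begin{equation}\label{cheb}
\int_{q_0}^1\phi\,p\,dq\le B_n(p_0)\int_{q_0}^1\phi\,dq.
\end{equation}

Fix a symmetric equilibrium of a rank contest, and let $q_0$ be the probability of withholding. If $q_0=1$ then $W=0$, so assume $q_0<1$. Let $Q(x)=\Prob(e_1=0\text{ or }X_1\le x)$, and define
\[
\pi(q)=\sum_{k=1}^nR_k\binom{n-1}{k-1}q^{n-k}(1-q)^{k-1}.
\]
This is the expected prize of an entry that beats each rival with probability $q$. We have
\[
\frac{d\pi}{dp}=\sum_{k=1}^{n-1}(R_k-R_{k+1})\binom{n-2}{k-1}\Big(\frac{1-q}{q}\Big)^{k-1},
\]
which is positive and nonincreasing. So $\pi$ is a strictly increasing concave function of $p$.

Submitted values have no atom. At an atom $x$, the expected prize would be the average of $\pi$ over $[Q(x-),Q(x)]$, and the trimming in Lemma \ref{ties} would raise it to at least $\pi(Q(x))$ at an arbitrarily small cost. Thus $Q$ is continuous, and submitting $x\ge\underline x$ earns $\pi(Q(x))-c$.

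For $q\in(q_0,1)$, let $w(q)=\max\{x:Q(x)\le q\}$. This point lies in the support of the submitted values, and $Q(w(q))=q$. An agent can pool small masses of submitted results near $w(q_1)$ and $w(q_2)$, in proportions $\omega$ and $1-\omega$, and submit the pool. This cannot be profitable. Shrinking the neighborhoods gives
\[
\pi\Big(Q\big(\omega w(q_1)+(1-\omega)w(q_2)\big)\Big)\le\omega\pi(q_1)+(1-\omega)\pi(q_2).
\]
If $\pi(q)$ equals the right-hand side, it follows that $w(q)\ge\omega w(q_1)+(1-\omega)w(q_2)$. So $w$ is an increasing concave function of $\pi$, and hence of $p$.

Now take the prior \eqref{hard}. It has $\ell=\alpha$ and $n\E(\theta_1-\alpha)=1-\alpha$, and
\[
W^*=\alpha+(1-\alpha)\frac{m+1}{m+n}\longrightarrow1\qquad\text{as }m\to\infty.
\]
Also, $n\int_{q_0}^1(w-\alpha)\,dq\le1-\alpha$. Applying \eqref{cheb} to $\phi=w-\alpha$,
\begin{equation}\label{two}
W=\alpha A_n(p_0)+n\int_{q_0}^1(w-\alpha)p\,dq\ \le\ \alpha A_n(p_0)+(1-\alpha)B_n(p_0).
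\end{equation}

\textit{Part 1.} By Lemma \ref{shape}, $A_n'(c_n)<0<B_n'(c_n)$. Choose $\alpha_n\in(0,1)$ so that $\alpha_nA_n+(1-\alpha_n)B_n$ has zero derivative at $c_n$. This function is concave, so
\begin{equation}\label{saddle}
\alpha_nA_n(r)+(1-\alpha_n)B_n(r)\le\rho_n\qquad\text{for all }r\in[0,1).
\end{equation}
With $\alpha=\alpha_n$, \eqref{two} gives $W\le\rho_n$ in every rank contest. It remains only to take $m$ large.

\textit{Part 2.} Let $c=0$. We claim that $(w-\alpha)/p$ is nonincreasing. If $q_0=0$, this follows from concavity. Otherwise, let $\mu\ge\alpha$ be the mean of the withheld results. Every admissible submission earns at least $\pi(q_0)>0$, so $\mu<\underline x$; if not, the agent would pool her withheld results and submit them. For $q_1<q_2$, she can dilute a small mass of results near $w(q_2)$ with withheld ones until their mean is $w(q_1)$. In the limit, this multiplies the mass by
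\[
\frac{w(q_2)-\mu}{w(q_1)-\mu}\ge\frac{w(q_2)-\alpha}{w(q_1)-\alpha}.
\]
Since the deviation is unprofitable, this factor is at most $\pi(q_2)/\pi(q_1)$. So $(w-\alpha)/\pi$ is nonincreasing. So is $\pi/p$, and the claim follows.

By Chebyshev's inequality with the weight $p$, we may now replace $B_n(p_0)$ in \eqref{two} by $C=\int_{q_0}^1p^2\,dq\big/\int_{q_0}^1p\,dq$. Put $\delta=1/(n-1)$. Then $C$ is the mean of the density proportional to $p^\delta$ on $[p_0,1]$. The density proportional to $(p-p_0)^\delta$ is larger in the likelihood-ratio order, so
\[
C\le p_0+(1-p_0)\frac{1+\delta}{2+\delta}\le\frac{1+p_0}{2}+\delta.
\]
Also, $A_n(p_0)=1-p_0^{1+\delta}\le1-p_0+\delta$. With $\alpha=1/3$, these bounds give $W\le2/3+\delta$. Take $m$ large.
\end{proof}

\subsection{Proposition \ref{robust} Proof}

\begin{proof}
\textit{Part 1.} Consider a symmetric equilibrium of the variant with fee $c'=\frac{n-1}{n}c$, and let $q_0$ be the probability of withholding. Submitting $x\le\mu$ is strictly worse than withholding. All entries therefore exceed $\mu$, and withholding earns $q_0^{n-1}/n$. Net of this constant, payoffs are those of the baseline contest with fee
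\[
\hat c=c'+q_0^{n-1}/n\in(0,1),
\]
except for submissions $x\le\mu$. In the baseline contest those earn $q_0^{n-1}-\hat c$.

This amount is not positive. If it were, then $q_0>0$, and in the variant an agent would gain by learning and submitting those withheld qualities that exceed $\mu$. These have positive probability because $F$ is continuous. So the profile is a symmetric equilibrium of the baseline contest with fee $\hat c$. Proposition \ref{eq} gives $q_0^{n-1}=\hat c$, whence $\hat c=c$.

Conversely, in a symmetric baseline equilibrium, $\mu\le t$ and all entries exceed $t$. The same comparison of payoffs shows that it is an equilibrium of the variant. The principal's additional payoff is $q_0^n\mu\in[0,\E\theta_1]$.

\textit{Part 2.} Let $\alpha=\alpha_n$ be as in \eqref{saddle}. Take the prior with
\[
F^{-1}(q)=\alpha\min\{1,np\}+\kappa\,(p-1/n)_+^m,
\]
where $\kappa$ is chosen so that the second term integrates to $(1-\alpha)/n$. Then $n\E(\theta_1-\alpha)_+=1-\alpha$, and $F(x)^{n-1}=x/(n\alpha)$ on $[0,\alpha]$. Direct integration gives
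\[
\E\theta_1\le\frac2n+1-n^{-1/(n-1)}\le\frac2n+\frac{\ln n}{n-1}.
\]
The first term of $F^{-1}$ contributes at least $\alpha(1-1/n)$ to $W^*$. The contribution of the second tends to $1-\alpha$ as $m\to\infty$. Fix $m$ so that $W^*\ge1-1/n$.

Fix any fee and any equilibrium. Let $z=\max\{t,\alpha\}$ and $r=\max\{c,1/n\}$. We claim that $G(z)^{n-1}\le r$. This is clear if $t\ge\alpha$. If $t<\alpha$, suppose to the contrary that $G(\alpha)>F(\alpha)$. By \eqref{contact}, $\Phi_G(\alpha)<\Phi_F(\alpha)$. Let $a\in[t,\alpha)$ be the last point below $\alpha$ at which $\Phi_G=\Phi_F$. On $[a,\alpha]$, the function $G^{n-1}$ is the minimum of an affine function and $1$, hence concave, whereas $F^{n-1}$ is affine. They agree at $a$. It follows that $G>F$ on $(a,\alpha]$, so $\Phi_G(\alpha)>\Phi_F(\alpha)$, a contradiction.

Write $w=G^{-1}$ on $[F(t),1]$. On $[G(z),1]$, the function $w-\alpha$ is nonnegative and concave in $p$. On $[F(t),G(z))$ it is nonpositive. At most one agent submits values weakly below $t$, and these add at most $\E\theta_1$ to the principal's payoff. By \eqref{cheb}, Jensen's inequality, and the monotonicity of $B_n$,
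\[
W\le\E\theta_1+\alpha A_n(c)+n\int_{G(z)}^1(w-\alpha)p\,dq\le\E\theta_1+\alpha A_n(c)+(1-\alpha)B_n(r).
\]
Since $A_n(c)\le A_n(r)+1/n$, \eqref{saddle} yields
\[
\frac{W+\E\theta_1}{W^*}\le\frac{\rho_n+1/n+2\E\theta_1}{1-1/n}.
\]
The right-hand side depends on neither the fee nor the equilibrium, and it tends to $\rho$ as $n\to\infty$.
\end{proof}

\end{document}
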